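# Comparing Distances by a Vote of One-Dimensional Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to decide which of two sites is nearer to a query is to project all three points onto random lines and let the lines vote. In Euclidean space the majority is right, and this fact underlies Kleinberg's nearest-neighbor algorithms.

We ask what such votes can accomplish in other norms, and obtain three results.

- (i) In every normed space, the votes of all lines suffice to sort any finite set of sites by distance, up to a factor of $\sqrt2$. In $\ell_p$ the best possible factor is $2^{|1/p-1/2|}$.
- (ii) For $1\le p\le 2$, a simple majority of $p$-stable lines compares two distances with the optimal factor $2^{1/p-1/2}$, in every dimension. In particular, $O(d/\varepsilon^2)$ fixed lines compare all pairs of distances in $\ell_1^d$ to within $\sqrt2+\varepsilon$, and no rule, using any number of votes, improves on $\sqrt2$.
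- (iii) For an arbitrary norm, the best factor attainable by a majority equals, up to universal constants, the distortion with which the norm embeds linearly in $L_{1/2}$. Hence majority voting works for exactly the norms that have constant-size sketches.

# 1 Introduction

Kleinberg's algorithms for nearest-neighbor search [8] are built from one comparison primitive. Place the query at the origin, and let $x,y\in\mathbf R^d$ be two sites. A vector $v$ *votes for* $x$ if $|v\cdot x|<|v\cdot y|$, votes for $y$ if the reverse inequality holds, and otherwise abstains. If $\|y\|_2\ge(1+\varepsilon)\|x\|_2$, a uniformly random direction votes for $x$ with probability $\frac12+\Omega(\varepsilon)$. A VC-dimension argument then gives a small *distinguishing set* of directions, whose majority is right for all such pairs at once.

The primitive does not mention the norm, which enters only through the choice of voters. So one can ask: *which norms can be compared by a vote of one-dimensional projections, and how accurately?* We have not found this question in the literature.

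Later work on nearest neighbors took other routes. Indyk and Motwani [7] and Kushilevitz, Ostrovsky and Rabani [9] obtained polynomial storage. Fagin, Kumar and Sivakumar [4] did treat random lines as voters, but in Euclidean space. For $\ell_p$ with $p\le2$, Indyk [6] estimated distances from the numerical values of $p$-stable projections, and Datar et al. [3] used these projections for hashing. Andoni, Krauthgamer and Razenshteyn [1] proved that a norm has constant-size sketches if and only if it embeds with constant distortion in $\ell_p$ for some fixed $p<1$.

For votes, stable tail bounds show that some constant factor is attainable in $\ell_p$, $p\le 2$. They cannot identify the constant, because the outcome depends on the joint law of two dependent stable variables. Indeed, $v$ votes for $x$ exactly when $v\cdot(y+x)$ and $v\cdot(y-x)$ have the same sign. Molchanov [14] gave an integral formula for probabilities of this kind. Li, Samorodnitsky and Hopcroft [10] bounded them for non-negative vectors, which in our setting means that $y_i\ge|x_i|$ in every coordinate. We determine the exact threshold for arbitrary $x$ and $y$.

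Our subject is the comparison primitive itself. We do not claim a faster data structure: an algorithm that reads the numerical values of the projections is not subject to our lower bounds.

## Our Results

Let $E=(\mathbf R^d,\|\cdot\|)$ be a normed space, with $d\ge2$. Call two pairs $(x,y)$ and $(x',y')$ *indistinguishable* if every $v$ votes in the same way on both.

- The *ordinal factor* $\mathrm{ord}(E)$ is the least $D\ge1$ for which no indistinguishable pairs satisfy both $\|y\|>D\|x\|$ and $\|x'\|>D\|y'\|$.
- The *majority factor* $\mathrm{maj}(E)$ is the infimum of those $D\ge1$ for which some distribution of $v$ satisfies $\Pr[|v\cdot x|<|v\cdot y|]>\frac12$ whenever $\|y\|>D\|x\|$.

The first quantity measures what can be inferred from the votes by any means, and the second what can be inferred by counting them. Clearly $\mathrm{ord}(E)\le\mathrm{maj}(E)$.

**What the Votes Determine.** We show that $\mathrm{ord}(E)\le\sqrt2$ for every $E$, that $\mathrm{ord}(\ell_p^d)=2^{|1/p-1/2|}$, and that $\mathrm{ord}(E)=1$ only for Euclidean norms. Passing from two sites to $n$ sites by the apex orderings of [8] would square the factor. We show that when all votes are available, nothing need be lost.

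**Majority Is Optimal in $\ell_p$.** Our main result is a sharp inequality for stable laws. Let $1\le p\le2$, and let $v$ have independent standard symmetric $p$-stable coordinates. Then
$$\|y\|_p>2^{1/p-1/2}\|x\|_p\quad\Longrightarrow\quad\Pr\big[|v\cdot x|<|v\cdot y|\big]>\tfrac12 .$$
Thus $\mathrm{maj}(\ell_p^d)=\mathrm{ord}(\ell_p^d)=2^{1/p-1/2}$. In the worst case, the bare count of the votes is as informative as the complete record of who voted for whom. The case $p=2$ is Kleinberg's lemma.

**General Norms.** For each fixed $0<p<1$, we show that $\mathrm{maj}(E)$ is within a constant factor of the linear distortion of $E$ in $L_p$. The definition of $\mathrm{maj}(E)$ permits arbitrarily slim majorities, so the lower bound cannot be obtained simply by sampling voters and quoting [1]. We also show that no adaptive rule with a bounded number of votes beats majority by more than a constant factor.

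## Techniques and Basic Definitions

All three results use the identity
$$(v\cdot y)^2-(v\cdot x)^2=\big(v\cdot(y+x)\big)\big(v\cdot(y-x)\big),$$
or the scale invariance of a vote that it expresses. For $u\in\mathbf R$, define
$$x_u=x\cosh u-y\sinh u,\qquad y_u=y\cosh u-x\sinh u .$$
Then $y_u\pm x_u=e^{\mp u}(y\pm x)$, so all the pairs $(x_u,y_u)$ are indistinguishable. Section 2 bounds the resulting ambiguity.

The margin of the stable vote turns out to be proportional to $\int\log(\|y_u\|/\|x_u\|)\,du$. In Section 3 we minimize this quantity over all pairs in $L_p$ with a given ratio of norms. The first variation satisfies a second-order differential equation, which forces a worst counterexample to have at most three coordinates. A reflection argument then disposes of three coordinates. Section 4 treats general norms by duality.

# 2 Some Geometric Lemmas

**Lemma 2.1** *The pairs $(x,y)$ and $(x',y')$ are indistinguishable if and only if $y'y'^T-x'x'^T=\lambda(yy^T-xx^T)$ for some $\lambda>0$.*

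*Proof.* Each of the two quadratic forms is a product of two linear forms. Its zero set is the whole space, one hyperplane, or two hyperplanes, and in each case this set determines the form up to a non-zero scalar. Agreement of signs makes the scalar positive. The converse is clear. ■

**Lemma 2.2** *We have $\mathrm{ord}(E)\le\sqrt2$ for every $E$, and $\mathrm{ord}(\ell_p^d)=2^{|1/p-1/2|}$ for $1\le p\le\infty$. Moreover, $\mathrm{ord}(E)=1$ if and only if $E$ is Euclidean.*

*Proof.* Given indistinguishable pairs, rescale the second so that
$$yy^T+x'x'^T=xx^T+y'y'^T.$$
The $d\times2$ matrices $[y\ \ x']$ and $[x\ \ y']$ then differ by right multiplication by an orthogonal $2\times2$ matrix. Its rows have $\ell_1$-norm at most $\sqrt2$, so $\|y\|+\|x'\|\le\sqrt2(\|x\|+\|y'\|)$. This gives the first claim.

In $\ell_p$, or in any $L_p$ with $p<\infty$, the coordinatewise identity $y^2+x'^2=x^2+y'^2$ gives
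$$\|y\|^p+\|x'\|^p\le2^{|1-p/2|}\big(\|x\|^p+\|y'\|^p\big).\tag{1}$$
For the matching lower bound take
$$x=(1,0),\quad y=\tfrac1{\sqrt2}(1,1),\qquad x'=\tfrac1{\sqrt2}(1,-1),\quad y'=(0,1).$$
These pairs are indistinguishable, and $\|y\|_p/\|x\|_p=\|x'\|_p/\|y'\|_p=2^{1/p-1/2}$. For $p>2$, exchange the two pairs.

Finally, suppose $\mathrm{ord}(E)=1$ and $\|x\|=\|y\|$. Then $\|x_u\|=\|y_u\|$ for all $u$, since otherwise a slight rescaling of $y$ would contradict $\mathrm{ord}(E)=1$. So $\|x\|=\|y\|$ implies $\|ax+by\|=\|bx+ay\|$ for all real $a,b$. Ficken [5] proved that this property characterizes inner product spaces. ■

**Theorem 2.3** *From the votes of all $v$ on all pairs among $x_1,\dots,x_n\in E$, one can determine an ordering in which $\|x_i\|\le\mathrm{ord}(E)\,\|x_j\|$ whenever $i$ precedes $j$.*

*Proof.* We need one ordering that is valid for every configuration with the given votes. Sites with $x_i=\pm x_j$ can be recognized and merged, so assume that the matrices $Q_i=x_ix_i^T$ are distinct. For $n=2$ the claim is the definition of $\mathrm{ord}(E)$. If all the $x_i$ are parallel, the voters who do not abstain are unanimous, and by the Hahn–Banach theorem their order is correct in every configuration.

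In the remaining case the $Q_i$ are not collinear, because a proper convex combination of $Q_i$ and $Q_j$ has rank two unless $x_i$ and $x_j$ are parallel. Any other configuration with the same votes satisfies $Q_i'-Q_j'=\lambda_{ij}(Q_i-Q_j)$ with $\lambda_{ij}>0$. The three $\lambda_{ij}$ of a non-degenerate triangle are equal, and each further point forms a non-degenerate triangle with one of its sides. After rescaling, therefore, $Q_i'=Q_i+R$ for a single matrix $R$.

Suppose $R\ne0$. Since $R=x_i'x_i'^T-x_ix_i^T$, its range contains every $x_i$, and so is a plane spanned by the $x_i$. Working in that plane,
$$0=\det(R+Q_i)=\det R\cdot\big(1+\operatorname{tr}(R^{-1}Q_i)\big).$$
Three non-collinear $Q_i$ satisfying $\operatorname{tr}(R^{-1}Q_i)=-1$ form a basis of the symmetric $2\times2$ matrices, so they determine $R$. Hence, up to signs and a common scale, there are at most two configurations, $(x_i)$ and $(x_i')$.

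Let $i$ minimize $\|x_i\|$ and let $j$ minimize $\|x_j'\|$. By the definition of the ordinal factor, either $\|x_j\|\le\mathrm{ord}(E)\|x_i\|$ or $\|x_i'\|\le\mathrm{ord}(E)\|x_j'\|$. Put $j$ first in the former case and $i$ first in the latter, and repeat with the remaining sites. ■

# 3 The Majority Vote in $\ell_p$

**A Formula for the Vote.** A pair $x,y\in L_p$ is described by a finite measure $m$ on the unit circle, with antipodal points identified, such that
$$N(z):=\|z_1x+z_2y\|^p=\int|z\cdot\xi|^p\,dm(\xi).$$
For $x,y\in\ell_p^d$, place mass $(x_i^2+y_i^2)^{p/2}$ in the direction of $(x_i,y_i)$. Conversely, every $m$ describes the pair of coordinate functions in $L_p(m)$.

Let $V=(V_1,V_2)$ be the stable vector with $\mathbb E\,e^{iz\cdot V}=e^{-N(z)}$. In $\ell_p^d$ it has the law of $(v\cdot x,v\cdot y)$. Write
$$\pi(m)=\Pr[|V_1|<|V_2|],\qquad X(u)=\|x_u\|^p,\qquad Y(u)=\|y_u\|^p.$$
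When $x$ and $y$ are linearly independent, Fourier inversion shows that $V$ has a continuous density, positive at the origin. The next lemma is a form of the formula in [14].

**Lemma 3.1** *If $x$ and $y$ are linearly independent, then*
$$\pi(m)=\frac12+\frac{2M}{p\pi^2},\qquad\text{where }\ M=\int_{-\infty}^\infty\log\frac{Y(u)}{X(u)}\,du .$$

*Proof.* For real $a,b$ with $|a|\ne|b|$, the function
$$u\mapsto\log\left|\frac{b\cosh u-a\sinh u}{a\cosh u-b\sinh u}\right|$$
is a translate of $\operatorname{sgn}(|b|-|a|)\log\coth|u|$, and $\int\log\coth|u|\,du=\pi^2/4$. Substitute $(a,b)=V$ and apply Fubini's theorem, using $\mathbb E\log|z\cdot V|=\frac1p\log N(z)+\text{const}$. ■

**Two Lemmas on a Kernel.** Until Theorem 3.12 we fix $1<p<2$, and put
$$\eta=2-p,\quad\kappa_0=2^{1-p/2},\quad C(r)=\cosh^pr,\quad S(r)=|\sinh r|^p,\quad K=C-S.$$
Concavity and subadditivity of $t^{p-1}$ give
$$0<(t+c)^{p-1}+\operatorname{sgn}(t-c)|t-c|^{p-1}<2t^{p-1}\qquad(t,c>0).\tag{2}$$

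**Lemma 3.2** *The function $K$ is even, $C^1$ and log-concave, and $|K'|<\eta K$. On $[0,\infty)$ we have $1\le e^{\eta r}K(r)\le\kappa_0$, and $e^{(4+\eta)r}(K'+\eta K)$ is non-increasing.*

*Proof.* For $r>0$ the binomial series gives
$$e^{\eta r}K(r)=p2^{1-p}-\sum_{j\ge1}a_je^{-4jr},\qquad a_j=-2^{1-p}\binom p{2j+1}>0.$$
This function is concave and increases from $1$ to $p2^{1-p}$. The latter is at most $\kappa_0$ because $p\le2^{p/2}$. So $K$ is log-concave on $[0,\infty)$. Being even and $C^1$, it is log-concave on $\mathbf R$ and decreases in $|r|$. The other claims follow from
$$K'+\eta K=\sum_{j\ge1}4ja_je^{-(4j+\eta)r}\qquad(r>0).\qquad■$$

**Lemma 3.3** *Let $\omega>0$ be integrable and $C^1$, with $|\omega'|\le4\omega$. Let $H$ be $C^1$, with $e^{(4+\eta)r}(H'+\eta H)$ non-negative and non-decreasing on $[0,\infty)$. Then $(K*\omega+H)/K$ has no local maximum at any $r\ge0$.*

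*Proof.* Put $F=K*\omega+H$ and $G=K'+\eta K>0$. Since $(G*\omega)'\ge-4\,G*\omega$, the function $e^{(4+\eta)r}(F'+\eta F)$ is positive and strictly increasing on $[0,\infty)$. By Lemma 3.2, so is $(F'+\eta F)/G$.

Suppose $F/K$ has a local maximum $c$ at $r\ge0$, and let $\Theta=F-cK$. Then $\Theta(r)=\Theta'(r)=0$, so $\Theta'+\eta\Theta>0$ to the right of $r$. Hence $\Theta>0$ to the right of $r$, a contradiction. ■

**An Extremal Pair.** Suppose, for a contradiction, that some pair has $\|y\|^p>\kappa_0\|x\|^p$ and $\pi(m)\le\frac12$. Shrinking $y$ cannot increase $\pi(m)$, so we may assume
$$\|x\|=1,\qquad\|y\|^p=\kappa,\qquad\kappa_0<\kappa\le2^p.$$
The measures satisfying these two equations form a weakly compact set. On it $\pi$ is lower semicontinuous, being the probability of an open event. Fix a minimizer $m$.

For this $m$, the vectors $x,y$ are linearly independent, since otherwise $\pi(m)=1$. Thus $M\le0$. Also, $m$ minimizes $\pi$ among all non-zero measures with $\int h\,dm\ge0$, where
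$$h(\xi)=|\xi_2|^p-\kappa|\xi_1|^p.$$

**Lemma 3.4** *We have $|X'|\le4X$ and $|Y'|\le4Y$.*

*Proof.* If $Y(u)>\kappa X(u)$, we could pass to $(x_u,y_u)$, which has the same value of $\pi$, and shrink $y_u$. This strictly decreases $\pi$, since the density is positive near the origin. So $Y\le\kappa X$. Inequality (1), applied to $(x,y)$ and $(x_u,y_u)$, gives $X\le\kappa_0Y$. Hence $\|x_u\|$ and $\|y_u\|$ are within a factor of $2$. The claim follows because $\frac d{du}x_u=-y_u$, $\frac d{du}y_u=-x_u$, and $p\le 2$. ■

Every direction other than the diagonals $(\pm1,1)$ is represented by exactly one of the vectors
$$\xi^+(r)=(\sinh r,\cosh r),\qquad\xi^-(r)=(\cosh r,\sinh r).$$
If $\xi^+(r)$ or $\xi^-(r)$ represents a point of the support of $m$, we speak of a *positive* or *negative point* at $r$. We normalize weights so that a positive point of weight $w$ contributes $wC(u-r)$ to $Y(u)$ and $wS(u-r)$ to $X(u)$. For a negative point, $C$ and $S$ are exchanged. Replacing $x$ by $-x$ reverses both $r$ and $u$; we call this *reflection*.

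Writing $x_u(\xi)=\xi_1\cosh u-\xi_2\sinh u$ and $y_u(\xi)=\xi_2\cosh u-\xi_1\sinh u$, define
$$\Psi(\xi)=\int\left(\frac{|y_u(\xi)|^p}{Y(u)}-\frac{|x_u(\xi)|^p}{X(u)}\right)du .$$
The function $z\mapsto|z\cdot\xi|^p/N(z)$ is Lipschitz on the circle, and the two lines at which it is evaluated make an angle $O(e^{-2|u|})$. So the integrand is $O(e^{-2|u|})$, uniformly for bounded $\xi$. It follows that $\Psi$ is continuous, and that the derivative of $M$ along $m+tm'$ at $t=0$ is $\int\Psi\,dm'$.

By minimality, $\int h\,dm'\ge0$ implies $\int\Psi\,dm'\ge0$ for every positive measure $m'$. Since $h$ takes positive values, separation in the plane gives $\Lambda\ge0$ with
$$\mathcal L:=\Psi-\Lambda h\ge0.$$
As $\int\Psi\,dm=\int h\,dm=0$, the function $\mathcal L$ vanishes on the support of $m$. Put $\mathcal L_\pm(r)=\mathcal L(\xi^\pm(r))$. Directly from the definitions,
$$\mathcal L_+-\mathcal L_-=K*\Big(\frac1X+\frac1Y\Big)-\Lambda(1+\kappa)K.\tag{3}$$
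There is a positive point, because $\int h\,dm=0$. At that point (3) is non-positive, so $\Lambda>0$.

**Reduction to Three Points.** We now show that the support of $m$ consists of one positive point and at most two negative points.

**Lemma 3.5** *The support of $m$ contains neither diagonal.*

*Proof.* By reflection it suffices to consider $(1,1)$. Let $\nu(s)=\|\frac12(s(y+x)+(y-x))\|^p$, so that $1/\nu$ is bounded and Lipschitz. The substitution $s=e^{-2u}$ gives
$$\Psi(1-b,1+b)=\frac12\int_0^\infty\left(\frac{|s+b|^p}{\nu(s)}-\frac{|s-b|^p}{\nu(-s)}\right)\frac{ds}s .$$
Put $T_\pm(t)=|t\pm1|^p-t^p\mp pt^{p-1}$. After subtracting the constant and linear terms in $b$, both of which converge, we are left with
$$\frac{|b|^p}2\int_0^\infty\left(\frac{T_\pm(t)}{\nu(|b|t)}-\frac{T_\mp(t)}{\nu(-|b|t)}\right)\frac{dt}t,\qquad\pm=\operatorname{sgn}b.$$
Uniformly for $|b|\le1$, the expression in parentheses is $O(t^{p-1})$ near $0$ and $O(t^{p-2})$ near $\infty$. Integrating (2) over $0<c<1$ shows that $T_+<T_-$. By dominated convergence, and since $h$ is smooth near $(1,1)$,
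$$\mathcal L(1-b,1+b)=\mathcal L(1,1)+c_1b-c_2\operatorname{sgn}(b)|b|^p+o(|b|^p),\qquad c_2>0.$$
Whatever the value of $c_1$, there is no minimum at $b=0$. ■

In particular there is a negative point, since otherwise $Y>X$ everywhere and $M>0$.

**Lemma 3.6** *No negative point lies strictly between two positive points.*

*Proof.* The function $(\mathcal L_+-\mathcal L_-)/K$ is non-positive at positive points and non-negative at negative points. If the lemma failed, it would have a local maximum. By reflection we could take this maximum in $[0,\infty)$, contradicting (3) and Lemmas 3.3 and 3.4. ■

Next we derive the differential equation. In the sense of distributions,
$$C''-p^2C=-p(p-1)\cosh^{-\eta},\qquad S''-p^2S=p(p-1)|\sinh|^{-\eta}.\tag{4}$$
Let $\Omega=\{z:N(z)\le1\}$. Hyperbolic polar coordinates give
$$\mu(\xi):=\int\left(\frac{|y_u(\xi)|^{-\eta}}{Y(u)}+\frac{|x_u(\xi)|^{-\eta}}{X(u)}\right)du=\frac p2\int_\Omega|z\cdot\xi|^{-\eta}\,dz .$$
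Berck [2] proved that for an origin-symmetric convex body $\Omega$ and $0<\eta<1$, the function $\xi\mapsto(\int_\Omega|z\cdot\xi|^{-\eta}dz)^{-1/\eta}$ is a norm. In particular $\mu$ is continuous away from the origin. Put
$$W(\xi)=\mu(\xi)-\Lambda\big(|\xi_2|^{-\eta}+\kappa|\xi_1|^{-\eta}\big).$$
By (4), the functions $\mathcal L_\pm$ are $C^1$ on $\mathbf R$ and $C^2$ away from $0$, where
$$\mathcal L_\pm''-p^2\mathcal L_\pm=\mp p(p-1)\,W(\xi^\pm(r)).\tag{5}$$
Since $\mathcal L$ attains its minimum value $0$ on the support,
$$W\le0\text{ at positive points and }W\ge0\text{ at negative points, for }r\ne0.\tag{6}$$

**Lemma 3.7** *If $W\ge0$ on two distinct rays of the open positive quadrant, then $W>0$ on every ray strictly between them.*

*Proof.* The condition $W\ge0$ says that
$$\mu(\xi)^{-1/\eta}\le\big(\Lambda\xi_2^{-\eta}+\Lambda\kappa\,\xi_1^{-\eta}\big)^{-1/\eta}.$$
Both sides are homogeneous of degree one. The left side is subadditive by Berck's theorem. The right side is strictly superadditive on non-parallel vectors, by the reverse Minkowski inequality. ■

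**Lemma 3.8** *There is no negative point at $0$, and there is at most one on each side of $0$.*

*Proof.* By (5), $\mathcal L_-''\to-\infty$ as $r\to0$, so $\mathcal L_-$ has no minimum at $0$. Between two negative points on the same side, (5), (6) and Lemma 3.7 would give $\mathcal L_-''>0$. Then $\mathcal L_-$ would be negative there. ■

**Lemma 3.9** *There is exactly one positive point.*

*Proof.* Suppose there are positive points $r_a<r_c$. Then $\mathcal L_+/K$ has a local maximum $c\ge0$ at some $r^*\in(r_a,r_c)$. By reflection assume $r^*\ge0$.

We first locate the negative points. The function $\Theta=\mathcal L_+-cK$ has a local maximum $0$ at $r^*$, and (4) and (5) give
$$\Theta''-p^2\Theta\ge-p(p-1)W(\xi^+(r))\qquad(r\ne0).$$
The right side tends to $+\infty$ as $r\to0$. Hence $r^*>0$ and $W(\xi^+(r^*))\ge0$. On the other hand $W(\xi^+(r_c))\le0$ by (6). For every $r>0$, the ray of $\xi^+(r_c)$ lies strictly between those of $\xi^+(r^*)$ and $\xi^-(r)$. So Lemma 3.7 and (6) exclude negative points with $r>0$. There is therefore just one negative point, at some $r_b<0$. By Lemma 3.6, every positive point has $r\ge r_b$.

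By log-concavity, $K(u-r)/K(u-r_b)$ is non-decreasing in $u$ when $r\ge r_b$. Hence so is $(Y(u)-X(u))/K(u-r_b)$. This function is positive at $0$, and it is negative somewhere because $M\le0$. So there is $u_0<0$ such that
$$\delta:=\frac1Y-\frac1X$$
vanishes at $u_0$, is non-negative to its left, and is non-positive to its right. Note that $\delta(u)=O(e^{-(p+2)|u|})$.

The convex function $\varphi(s)=\|\frac12((y+x)+s(y-x))\|^p$ satisfies $e^{pu}Y(u)=\varphi(e^{2u})$ and $e^{pu}X(u)=\varphi(-e^{2u})$. It takes the same value $\varphi_0$ at $\pm e^{2u_0}$. So both $e^{pu}X$ and $e^{pu}Y$ are at most $\varphi_0$ for $u\le u_0$, and at least $\varphi_0$ for $u\ge u_0$. The mean value theorem now gives $e^{-pu}\delta\ge\varphi_0^{-1}\log(X/Y)$ on both sides of $u_0$. Therefore
$$\int e^{-pu}\delta(u)\,du\ge-M/\varphi_0\ge0 .$$
Let $f$ be decreasing on $(0,\infty)$, positive on $(0,1]$, and $O(1+b^p)$. From the sign pattern of $\delta$ we get, for $r\ge0$,
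$$I_f(r):=e^{pr}\int f(e^{2(u-r)})\,e^{-pu}\delta(u)\,du\ \ge\ e^{pr}f(e^{2(u_0-r)})\int e^{-pu}\delta(u)\,du\ \ge\ 0.\tag{7}$$

Now $C*\delta=2^{-p}I_{f_0}$ with $f_0(b)=(1+b)^p$. Differentiating in $r$,
$$I_{f_0}'+\eta I_{f_0}=2I_{f_1},\qquad I_{f_1}'+(4+\eta)I_{f_1}=2I_{f_2},$$
where
$$f_1=f_0-bf_0'=(1+b)^{p-1}\big(1-(p-1)b\big),\qquad f_2=3f_1-bf_1'.$$
We have $f_1'=-bf_0''<0$ and $f_2'=-bf_0''+b^2f_0'''<0$. Also $f_2\ge3f_1>0$ on $(0,1]$. So (7) applies to $f_1$ and $f_2$, and $C*\delta$ satisfies the hypothesis on $H$ in Lemma 3.3. So does $S$, and hence so does $H=C*\delta+\Lambda(\kappa-1)S$. But
$$\mathcal L_+=K*\frac1X+H-\Lambda K .$$
Lemmas 3.3 and 3.4 now contradict the local maximum at $r^*$. ■

**The Case of Three Points.** Let the positive point have position $r_0$ and weight $w_0$. Let the negative points have positions $r_j$ and weights $w_j$, for $j\ge1$, and put $w=\sum_{j\ge1}w_j$.

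Set $B=\kappa C-S$. The power mean inequality gives $1+S\le\kappa_0C$, so $B>1$. Also $B\ge\kappa K$. The equation $\int h\,dm=0$ yields
$$w_0K(r_0)\ \ge\ w_0\big(C(r_0)-\kappa S(r_0)\big)=\sum_{j\ge1}w_jB(r_j).\tag{8}$$
In particular $w_0>w$. Now $\log(Y/X)=(Y-X)\lambda$, where
$$\lambda(u)=\int_0^\infty\frac{dt}{(t+X(u))(t+Y(u))}.$$
With $\Xi=K*\lambda$, this gives
$$M=w_0\,\Xi(r_0)-\sum_{j\ge1}w_j\,\Xi(r_j).\tag{9}$$

**Lemma 3.10** *If $r_j$ is the largest or the smallest of all the positions, including $r_0$, then $\Xi(r_j)\le\Xi(r_0)$.*

*Proof.* We use only $w_0\ge w$, so we may translate and reflect. Assume $r_0=-\alpha$ and $r_j=\alpha\ge0$, with all $r_k\le\alpha$. Fix $u>0$. We claim that both $X+Y$ and $XY$ are at least as large at $u$ as at $-u$.

For an even function $\Phi$ that is non-decreasing on $[0,\infty)$, write $[\Phi]_t=\Phi(u+t)-\Phi(u-t)$. This is odd in $t$ and non-negative for $t\ge0$. If $\Phi$ is convex, it is non-decreasing in $t$. A term $\Phi(\cdot-t)$, which we say is *centered* at $t$, contributes $-[\Phi]_t$ to the value at $u$ minus the value at $-u$.

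For $X+Y$, the convexity of $C+S$ shows that the difference is at least $(w_0-w)[C+S]_\alpha\ge0$.

For $XY$, put $F_c(t)=2^{-p-1}(|t+c|^p+|t-c|^p)$ and $\Phi_c(t)=F_c(\sinh2t)$. By (2), $0\le F_c'\le F_0'$ on $[0,\infty)$. The product formulas for $\sinh$ and $\cosh$ split $XY$ into three kinds of terms.

- The term $w_0^2\,\Phi_0$ is centered at $-\alpha$. It contributes $w_0^2[\Phi_0]_\alpha$.
- For each $k\ge1$ there is a term $2w_0w_kF_c(\cosh2t)$, with $c=\cosh(r_k+\alpha)$, centered at $(r_k-\alpha)/2\le0$. Its contribution is non-negative.
- For each ordered pair $k,l\ge1$ there is a term $w_kw_l\,\Phi_c$, with $c=\sinh(r_k-r_l)$, centered at $t=(r_k+r_l)/2\le\alpha$. If $t\le0$, its contribution is non-negative. If $t>0$, then $[\Phi_c]_t\le[\Phi_0]_t\le[\Phi_0]_\alpha$, since $\Phi_0$ is convex.

The total is at least $(w_0^2-w^2)[\Phi_0]_\alpha\ge0$, which proves the claim. Hence $\lambda(u)\le\lambda(-u)$, and
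$$\Xi(-\alpha)-\Xi(\alpha)=\int_0^\infty\big(K(u-\alpha)-K(u+\alpha)\big)\big(\lambda(-u)-\lambda(u)\big)\,du\ge0.\qquad■$$

**Lemma 3.11** *We have $M>0$.*

*Proof.* By (8) and (9), it suffices to show for each $j\ge1$ that
$$\frac{\Xi(r_j)}{\Xi(r_0)}<\frac{B(r_j)}{K(r_0)}.$$
The right side exceeds $1$, so Lemma 3.10 settles the case of an extreme $r_j$. Otherwise $r_j$ lies strictly between $r_0$ and the other negative point. By Lemma 3.8 it then lies between $r_0$ and $0$. Lemma 3.2 gives $|\Xi'|\le\eta\,\Xi$, and so
$$\frac{\Xi(r_j)}{\Xi(r_0)}\le e^{\eta(|r_0|-|r_j|)}\le\kappa_0\frac{K(r_j)}{K(r_0)}<\frac{B(r_j)}{K(r_0)}.\qquad■$$

This contradicts $M\le0$, so the supposed pair does not exist. We can now state the main result.

**Theorem 3.12** *Let $1\le p\le2$ and $\Delta_p=2^{1/p-1/2}$, and let $v\in\mathbf R^d$ have independent standard symmetric $p$-stable coordinates. There is $\gamma_p>0$, independent of $d$, such that for $0<\varepsilon\le\frac12$ and $y\ne0$,*
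$$\|y\|_p\ge(1+\varepsilon)\Delta_p\|x\|_p\quad\Longrightarrow\quad\Pr\big[|v\cdot x|<|v\cdot y|\big]\ge\tfrac12+\gamma_p\varepsilon .$$
*Consequently $\mathrm{maj}(\ell_p^d)=\mathrm{ord}(\ell_p^d)=\Delta_p$ for all $d\ge2$.*

*Proof.* For $p=2$, the computation in [8, Lemma 2.1] shows that the probability is at least $\frac2\pi\arctan(1+\varepsilon)$. So let $p<2$.

For $p>1$ we have shown that a ratio of norms greater than $\Delta_p$ gives probability at least $\frac12$. Ties have probability zero when $y\ne\pm x$. Hence, by weak convergence, the same conclusion holds for $p=1$, and then also when the ratio equals $\Delta_p$.

It remains to take $\|x\|=1$ and $\|y\|=\Delta_p$, and to bound $\Pr[|V_1|<(1+\varepsilon)|V_2|]$. Choose $t$ to minimize $\tau=\|y-tx\|$. Then
$$|V_2|-|V_1|\ge(\Delta_p-1-\tau)|V_1|-|V_2-tV_1|,$$
and $V_2-tV_1$ has scale $\tau$. If $\tau$ is below a constant depending on $p$, the probability is therefore at least $\frac34$.

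Otherwise $N(z)$ is comparable to $|z|^p$, with constants depending only on $p$. Fourier inversion then bounds the density of $V$ at the origin from below, and its gradient from above. So the region $|V_2|<|V_1|<(1+\varepsilon)|V_2|$ has probability $\Omega_p(\varepsilon)$, which adds to the $\frac12$ already obtained.

The last statement follows from Lemma 2.2. ■

**Corollary 3.13** *For fixed $1\le p\le2$, there is a set of $O(d/\varepsilon^2)$ vectors of which a strict majority votes for $x$ whenever $\|y\|_p>(1+\varepsilon)\Delta_p\|x\|_p$.*

*Proof.* We follow the sampling argument of [8]. The sets $\{v:|v\cdot x|<|v\cdot y|\}$ are formed from four halfspaces by a fixed Boolean formula, so they have VC-dimension $O(d)$. For a family of VC-dimension $k$, a random sample of size $O(k/\gamma^2)$ estimates all probabilities to within $\gamma$, with probability at least $\frac12$ [11]. Take $\gamma=\gamma_p\varepsilon/2$. ■

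# 4 General Norms

In this section we fix $0<p<1$, and all constants may depend on $p$. Let $c_p(E)$ be the linear distortion of $E$ in $L_p$. Equivalently, it is the infimum of those $A$ for which some finite measure $\sigma$ on the Euclidean unit sphere satisfies
$$\|x\|^p\le\int|v\cdot x|^p\,d\sigma(v)\le A^p\|x\|^p\qquad\text{for all }x.\tag{10}$$
The next lemma turns a failure of (10) into a random pair that misleads every voter. The separation step is the classical one for embeddings into $L_p$ (cf. [12]), and the use of stable series with $p<1$ is familiar from factorization theory [13].

**Lemma 4.1** *There is $\beta_p>0$ with the following property. If $1<A<c_p(E)$, there are independent symmetric $p$-stable random vectors $\mathbf x,\mathbf y$ in $E$, with $\mathbf x\ne0$ almost surely, such that*

- *(a) for every $v$, the scale of $v\cdot\mathbf y$ is at most the scale of $v\cdot\mathbf x$;*
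- *(b) $\Pr[\|\mathbf y\|>A\|\mathbf x\|]\ge\beta_p$.*

*Proof.* Consider the continuous functions on the unit sphere of $E$. The convex cone of functions $x\mapsto\int|v\cdot x|^pd\sigma(v)$ misses the open convex set $\{\phi:1<\phi<A^p\}$. Separating the two gives mutually singular positive measures $m_1,m_2$, not both zero, whose total masses satisfy $|m_2|\ge A^p|m_1|$, and such that
$$\int|v\cdot x|^p\,dm_2(x)\le\int|v\cdot x|^p\,dm_1(x)\qquad\text{for all }v.$$
This inequality forces $m_1\ne0$, and we normalize $|m_1|=1$.

Let $\Gamma_k$ be the arrival times of a unit Poisson process, let $\epsilon_k$ be random signs, and let $U_k$ have law $m_1$, all independently. Let the primed variables be an independent family of the same kind, for $m_2/|m_2|$. Define
$$\mathbf x=\sum_k\epsilon_k\Gamma_k^{-1/p}U_k,\qquad\mathbf y=|m_2|^{1/p}\sum_k\epsilon_k'\,\Gamma_k'^{-1/p}U_k'.$$
By the LePage representation [15, Section 1.4], $v\cdot\mathbf x$ is symmetric $p$-stable with scale a fixed multiple of $(\int|v\cdot x|^pdm_1)^{1/p}$, and likewise for $\mathbf y$. This proves (a).

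Since $p<1$, both series converge absolutely. By the triangle inequality, $\|\mathbf y\|>A\|\mathbf x\|$ whenever
$$\Gamma_1'^{-1/p}>\sum_{k\ge2}\Gamma_k'^{-1/p}+\sum_{k\ge1}\Gamma_k^{-1/p}.$$
Given the other arrival times, $\Gamma_1'$ is uniform on $(0,\Gamma_2')$. So this event has positive probability, which depends only on $p$. ■

For independent standard $p$-stable $\theta,\theta'$ we have $\Pr[|\theta'|>t]=O(t^{-p})$ and $\mathbb E|\theta|^{-p}<\infty$. Hence (a) implies, for every $v$ and every $\rho>0$,
$$\Pr\big[v\cdot\mathbf x\ne0\ \text{ and }\ |v\cdot\mathbf x|\le\rho|v\cdot\mathbf y|\big]\le\Pr\big[|\theta|\le\rho|\theta'|\big]=O(\rho^p).\tag{11}$$
If $v\cdot\mathbf x$ has scale zero then so does $v\cdot\mathbf y$, and $v$ almost surely abstains.

**Theorem 4.2** *For every finite-dimensional normed space, $\mathrm{maj}(E)=\Theta(c_p(E))$.*

*Proof.* Given (10), let $v$ be the symmetric $p$-stable vector with spectral measure $\sigma$. Then $v\cdot x$ has scale between $\|x\|$ and $A\|x\|$. Choose $a<b$ with $\Pr[|\theta|\le a]=\Pr[|\theta|\ge b]=\frac16$. If $\|y\|>(b/a)A\|x\|$, then $v$ votes for $x$ with probability at least $\frac23$.

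Conversely, suppose some distribution of voters attains the factor $D$, and let $1<A<c_p(E)$. Present the voters with $(\mathbf x,\rho\mathbf y)$, where $\rho=D/A$. By (b), the probability of a vote for $\mathbf x$ is at least $\beta_p/2$. By (11), it is $O(\rho^p)$. Hence $A=O(D)$. ■

**Theorem 4.3** *Suppose a randomized rule consults at most $L$ adaptively chosen voters, and names the shorter vector with probability at least $\frac23$ whenever one norm exceeds $D$ times the other. Then $\mathrm{maj}(E)=O(DL^{1/p})$.*

*Proof.* With $A$ and $\rho$ as above, run the rule on $(\mathbf x,0)$ and on $(\mathbf x,\rho\mathbf y)$, using the same coins. By (b), the two outputs differ with probability at least $\beta_p/3$.

On $(\mathbf x,0)$, the vote of any fixed $v$ is almost surely constant. So for fixed coins, the first run almost surely consults a fixed list of voters. By (11), the second run receives the same answers from this list, except with probability $O(L\rho^p)$. Thus $A=O(DL^{1/p})$, and Theorem 4.2 completes the proof. ■

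**Sketches.** Suppose that $s$-bit sketches can distinguish distance at most $1$ from distance greater than $D$ in $E$. Then $c_{3/4}(E)=O(sD)$ by [1, Theorem 1.2]. Conversely, constant-size sketches attain $D=O(c_{3/4}(E))$ [6]. By Theorem 4.2, Kleinberg's majority test, with a suitable distribution of lines, is therefore within a constant factor of every constant-size sketch, in every norm.

**Two Examples.** For $2\le r\le\infty$ we have $\mathrm{maj}(\ell_r^d)=\Theta(d^{1/2-1/r})$, and for the trace norm on $k\times k$ matrices the majority factor is $\Theta(\sqrt k)$. The upper bounds come from comparison with the Euclidean norm.

For the lower bounds, in the first case let $\mathbf x$ be a vector of random signs and let $\mathbf y=\sqrt d\,e_i$ for a random $i$. In the second, let $\mathbf x$ be the outer product of two independent Gaussian vectors and let $\mathbf y$ be a Gaussian matrix. In both cases the Khintchine inequalities give $\mathbb E|v\cdot\mathbf y|^p=O(\mathbb E|v\cdot\mathbf x|^p)$ for all $v$. Integrating against $\sigma$ in (10) gives $\mathbb E\|\mathbf y\|^p=O(A^p\,\mathbb E\|\mathbf x\|^p)$, and Theorem 4.2 yields the stated bounds.

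In these spaces the votes still determine every comparison to within $\sqrt2$, but counting them loses a power of the dimension.
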